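# Sharp Asymptotic Scenario Thresholds for Chance-Constrained Bin Packing with Independent Item Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample average approximation (SAA) of chance-constrained bin packing, in which all bins are tested on the same $N$ scenarios. Even when item sizes are independent, the SAA can save bins by grouping items that happen to offset each other in the sample. We determine this effect exactly as the number of bins grows.

For $n$ independent items of finitely many types and $(\ln n)/N\to R\in(0,\infty)$, the SAA optimum per item converges to the value of a configuration linear program. In this program the planner *chooses the dependence* among the items of a bin, subject to a relative entropy budget of $(k-1)R$ for every $k$ of them. The result holds for all but countably many risk levels and, at each of these levels, for all but finitely many $R$. For identically distributed items it gives a sharp threshold for $N$. Below it, every optimal solution puts almost all items in bins that violate the true chance constraint. Above it, almost no items are in such bins.

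We also treat $m\to\infty$ bins with any number $b\ge2$ of independent, identically distributed items each, when $N\gg b\ln m$. There the sampled constraint admits an excess risk of $(1+o(1))\sqrt{2v(b-1)\ln m/N}$ in almost all bins at once, and no more. Here $v$ is an explicit variance, assumed bounded away from zero.

*Key words:* chance-constrained stochastic programming, bin packing, sample average approximation, phase transition, entropic optimal transport, operating room planning

## 1. Introduction

In chance-constrained bin packing, items of random size are assigned to as few bins as possible, and each bin may overflow with probability at most $\varepsilon$. A leading application assigns surgeries to operating rooms while limiting the risk of overtime. Exact methods usually replace the distribution by $N$ sampled scenarios and solve an integer program.

Wang, Li and Mehrotra (2021) solved such programs for log-normal surgery durations with 1,000 scenarios, but only one of five instances with 1,500. With $\varepsilon=0.1$ and $N=1000$, their worst out-of-sample overtime probability was still $0.121$. Scenarios are therefore both expensive and needed. This paper asks how many are needed, and what problem the solver is really solving when there are too few.

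### 1.1. Literature Review on Sample Approximations

Scenario formulations of chance-constrained packing were also developed by Song et al. (2014) and Zhang et al. (2020). Their standard justification is due to Luedtke and Ahmed (2008): for a finite decision set $\mathcal X$, a sample of size $\ln(|\mathcal X|/\beta)/(2\delta^2)$ ensures, with probability $1-\beta$, that every sample-feasible decision has risk at most $\varepsilon+\delta$. Kleywegt et al. (2002) gave the analogous bound for expected costs.

These are union bounds. They do not say whether an optimizer actually overfits on a given distribution. Campi and Garatti (2008) obtained the exact violation law for fully supported convex scenario programs, which do not include bin packing. We know of no earlier sharp threshold for sampled bin packing.

### 1.2. Literature Review on Covering and Matching

The multivariate covering lemma (El Gamal and Kim 2011) determines when independent lists of random sequences contain *one* tuple with prescribed joint statistics. Our second-moment calculation follows that lemma and the soft-covering idea of Wyner (1975). Bin packing requires disjoint tuples that cover almost all items. This fixes the marginals and changes the budget of $k$ items from $k$ units to $k-1$. The same change occurs for almost perfect tilings of random graphs (Ruciński 1992), where edges are independent and tiles have fixed size.

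For two marginals, transport under an information constraint appears in Saldi et al. (2015) and Bai et al. (2023), and related thresholds appear in database alignment (Dai et al. 2019).

### 1.3. Contributions of this Paper

- We prove a rearrangement theorem (Theorem 1). Independent data can be regrouped to agree, on almost all items, with a sample from any bounded-density coupling that meets the information budget with some slack. For exchangeable couplings, this holds with no restriction on the number of items per bin.
- We find the limit of the SAA optimum for independent items of finitely many types when $N$ is proportional to $\ln n$, outside explicit exceptional parameter values (Theorem 2). For one type, optimal solutions pass from almost entirely unsafe to almost entirely safe at a single threshold (Corollary 1). This threshold lies strictly below that of the union bound (Proposition 1).
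- For one type and non-exceptional $\varepsilon$, we show that below this threshold no data-driven method is both safe and asymptotically optimal for all joint laws with the given marginal (Theorem 3).
- For independent, identically distributed items and $N\gg b\ln m$, we find the exact excess risk for every bin size $b\ge2$, under a nondegeneracy assumption (Theorem 4).

All results are asymptotic in the number of bins.

### 1.4. Organization

Section 2 gives the model, and Section 3 proves the rearrangement theorem. Section 4 treats logarithmic sample sizes and Section 5 treats larger ones. Section 6 discusses operating room planning, and Section 7 concludes. Appendix A proves three auxiliary lemmas.

## 2. Model Formulation

The sizes $\xi_1,\dots,\xi_n$ are independent and take values in $(0,t]$, where $t$ is the capacity. Capping a positive size at $t$ does not affect any bin with two or more items. Log-normal sizes are thus covered, with the convention that a single item always fits.

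Given independent scenarios $\boldsymbol\xi^1,\dots,\boldsymbol\xi^N$ and $\varepsilon\in(0,1)$, the sampled problem is

$$
\begin{aligned}
\text{(SAA)}\qquad Z=\min\ &\sum_{j=1}^n x_j\\
\text{subject to }\ & y_{ij}\le x_j,\quad \sum_{j} y_{ij}=1,\quad x_j,y_{ij}\in\{0,1\},\\
&\frac1N\sum_{\omega=1}^N\mathbf 1\Big\{\sum_i\xi_i^\omega y_{ij}>t\Big\}\le\varepsilon\qquad\forall j.
\end{aligned}
$$

The *record* of item $i$ is $(\xi_i^1,\dots,\xi_i^N)$. A set of items is *sample-feasible* if it overflows in at most $\varepsilon N$ scenarios. It is *safe* if its true overflow probability is at most $\varepsilon$. Both properties pass to subsets. We write $o_P(n)$ for a quantity whose ratio to $n$ tends to zero in probability.

### 2.1. Couplings and Information

Fix size distributions $P_1,\dots,P_b$. For a law $\pi$ on $[0,t]^b$ and $T\subseteq[b]=\{1,\dots,b\}$, let $\pi_T$ be the marginal on $T$, and put

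$$
\operatorname{risk}(\pi)=\pi\{x_1+\dots+x_b>t\},\qquad D_T(\pi)=D\Big(\pi_T\,\Big\|\,\bigotimes_{j\in T}P_j\Big),
$$

where $D$ is relative entropy. We call $\pi$ a *coupling* if its marginals are $P_1,\dots,P_b$. Densities are taken with respect to the product of the $P_j$.

The next lemma is a form of the inequality of Han (1978).

**LEMMA 1.** *Let all $P_j$ equal $P$, and let $\pi$ be exchangeable with $D_{[b]}(\pi)<\infty$. For $|T|=k\ge1$ we have $D_T\le\frac kbD_{[b]}$. If $\pi$ is a coupling, then $D_T\le\frac{k-1}{b-1}D_{[b]}$.*

*Proof.* By the chain rule, $D_{[k]}-D_{[k-1]}$ is the expected relative entropy, with respect to $P$, of the law of $x_k$ given $x_1,\dots,x_{k-1}$. Convexity and exchangeability make this nondecreasing in $k$. So $D_{[k]}$ is convex in $k$. It vanishes at $k=0$, and for a coupling also at $k=1$. □

**LEMMA 2.** *Let $\pi$ be a coupling with $D_{[b]}(\pi)<\infty$, and let $\zeta>0$. There is a coupling with bounded density whose risk and whose values $D_T$ exceed those of $\pi$ by at most $\zeta$. It is exchangeable if $\pi$ is.*

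*Proof.* See Appendix A.1. □

### 2.2. Standard Tools

Besides the Chernoff and Hoeffding bounds, we use three known results.

- **Transportation inequality** (Marton 1986; Boucheron et al. 2013, Chapter 8). If $\mu_0$ is a product law on $K$ coordinates, any law $\mu$ can be coupled with it so that the expected number of differing coordinates is at most $\sqrt{KD(\mu\|\mu_0)/2}$.
- **Sanov's upper bound** (Dembo and Zeitouni 1998). The empirical law of $N$ samples from $P$ lies in a fixed weakly closed set $\mathcal C$ with probability $q_N$ satisfying $\limsup N^{-1}\ln q_N\le-\inf_{\pi\in\mathcal C}D(\pi\|P)$.
- **Orthogonal decomposition** (Hoeffding 1948). A square-integrable function of independent variables is a sum of orthogonal components $f^S$, $S\subseteq[b]$. Its conditional expectation given the variables in $T$ is $\sum_{S\subseteq T}f^S$.

## 3. Rearranging Independent Data

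A *null array* has independent entries, and each entry in row $j\in[b]$ is a record with law $P_j^{N}$. A *$\pi$-column* consists of the $b$ records produced by $N$ independent draws from $\pi$.

**THEOREM 1.** *For every $\eta\in(0,1)$ and $L\ge1$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $b\ge2$ and $N\ge1$. Let $\pi$ be a coupling with density at most $L$ such that*

$$
N D_T(\pi)\le(1-\eta)(|T|-1)\ln m\qquad\text{for all nonempty }T\subseteq[b].\tag{1}
$$

*Assume that $b\le\ln m$ or that $\pi$ is exchangeable. Then a $b\times m$ null array $X$, an array $Y$ of $m$ independent $\pi$-columns, and random permutations $\sigma_1,\dots,\sigma_b$ of $[m]$ can be defined jointly so that*

$$
\mathbb E\,\#\{(j,r):X_{j,\sigma_j(r)}\ne Y_{jr}\}\le b\,m^{1-c}.
$$

We first show that one $\pi$-column can be hidden in a null array at a very small transportation cost. We then insert the columns one at a time.

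Choose $\theta\in(0,1]$ with $(1+\theta)L^\theta(1-\eta)\le1-3\eta/4$, and set

$$
\tau=\theta\eta/32,\qquad M=\lceil m^{1-\eta/4}\rceil .
$$

Throughout this section, $m$ is large in terms of $\eta$ and $L$ only. Expectations of densities are taken under the product law.

### 3.1. Removing Atypical Columns

Let $Q$ be the law of a $\pi$-column. Let $\rho_T$ be the density of $\pi_T$, so that the $T$-marginal of $Q$ has density $w_T=\prod_\omega\rho_T(x_T^\omega)$.

Call $T$ *large* if $|T|\ge2$ and $|T|>bm^{-\tau}$. For the size $k$ of a large set,

$$
\binom bk\le(eb/k)^k,\qquad eb/k\le em^\tau.\tag{2}
$$

Let $\mathcal G$ be the event that $w_T\le m^{(1-\eta/2)(|T|-1)}$ for all large $T$, and let $\gamma=1-Q(\mathcal G)$.

**LEMMA 3.** $\gamma\le m^{-\tau}$.

*Proof.* For $x\in[0,L]$,

$$
x^{1+\theta}-1-(1+\theta)(x-1)\le\theta(1+\theta)L^\theta(x\ln x-x+1),
$$

because both sides and their derivatives vanish at $1$, and the second derivatives are ordered. Hence $\mathbb E\rho_T^{1+\theta}\le1+\theta(1+\theta)L^\theta D_T$.

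For $|T|=k$, condition (1) now gives $\mathbb E_Qw_T^\theta\le m^{\theta(1-3\eta/4)(k-1)}$. By Markov's inequality, $T$ violates its bound with probability at most $m^{-8\tau(k-1)}$. By (2), there are at most $(em^\tau)^{2(k-1)}\le m^{4\tau(k-1)}$ large sets of size $k$. Summing over $k\ge2$ proves the lemma. □

### 3.2. Hiding One Column

Let $Q'=Q(\cdot\mid\mathcal G)$, with density $w'$ and marginal densities $w'_T$. Let $\mu_0$ be the law of a $b\times M$ null array. Obtain $\mu'$ by choosing an independent uniform position in each row and replacing these $b$ entries by a draw from $Q'$.

**LEMMA 4.** $D(\mu'\|\mu_0)\le(b/M)\,m^{-\tau/2}$.

*Proof.* The density of $\mu'$ is $\Lambda=M^{-b}\sum_{r\in[M]^b}w'(X_{1r_1},\dots,X_{br_b})$. Two independent uniform choices of $r$ agree on a set $T$ that contains each row independently with probability $1/M$. Therefore

$$
\mathbb E\Lambda^2=\sum_{T\subseteq[b]}M^{-|T|}(1-1/M)^{b-|T|}\,\mathbb E(w'_T)^2.\tag{3}
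$$

We always have $w'_T\le w_T/(1-\gamma)$ and $\mathbb Ew'_T=1$. If $T$ is large, then $w'_T$ vanishes wherever $w_T$ violates its bound, so

$$
\mathbb E(w'_T)^2\le2m^{(1-\eta/2)(|T|-1)}.\tag{4}
$$

By (2) and $\eta/4\ge8\tau$, the large sets contribute to (3) at most

$$
\frac{2eb}M\sum_{k\ge2}\big(em^{\tau-\eta/4}\big)^{k-1}\le\frac bM\,m^{-\tau}.
$$

Now let $T$ be nonempty and not large, with $|T|=k$. Put $\chi_T=\mathbb E(\rho_T-1)^2$, so that $\mathbb Ew_T^2=(1+\chi_T)^N$. If $k=1$, then $\chi_T=0$.

If $k\ge2$, then $b\ge2m^\tau>\ln m$, so $\pi$ is exchangeable. Since $\pi$ is a coupling, $\rho_{[b]}-1$ has only components of order $s\ge2$. The set $T$ contains a fraction $\binom ks/\binom bs\le\frac{k(k-1)}{b(b-1)}$ of those of order $s$, and these all have the same norm. Also $\chi_{[b]}\le2LD_{[b]}$, because $(x\ln x)''\ge1/L$ on $(0,L]$. Thus

$$
N\chi_T\le\frac{k(k-1)}{b(b-1)}\,2L(b-1)\ln m\le2Lk\,m^{-\tau}\ln m .
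$$

Every set that is not large therefore satisfies $\mathbb E(w'_T)^2\le e^{\beta|T|}$, where

$$
\beta=2Lm^{-\tau}\ln m-2\ln(1-\gamma)=O(m^{-\tau}\ln m).
$$

These sets contribute at most $\exp((e^\beta-1)b/M)$ to (3). By Jensen's inequality,

$$
D(\mu'\|\mu_0)\le\ln\mathbb E\Lambda^2\le\frac bM\big(e^\beta-1+m^{-\tau}\big)\le\frac bM\,m^{-\tau/2}.\qquad\square
$$

### 3.3. Proof of Theorem 1

Define the distance between two arrays as the least number of differing entries after permuting within rows. This is a pseudometric. Let $W$ be the associated transportation distance between laws, which satisfies the triangle inequality.

Treat each record as one coordinate. Lemma 4 and the transportation inequality give

$$
W(\mu_0,\mu')\le\sqrt{bM\cdot(b/M)m^{-\tau/2}/2}\le bm^{-\tau/4}.
$$

Let $\mu_1$ be the law of one $\pi$-column followed by $M-1$ null columns. Positions within rows do not matter, and $Q$ and $Q'$ can be coupled to agree with probability $1-\gamma$. Hence $W(\mu',\mu_1)\le b\gamma$ and $W(\mu_0,\mu_1)\le2bm^{-\tau/4}$.

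Let $\nu_s$ be the law of $s$ independent $\pi$-columns followed by $m-s$ null columns. For $s<m-M$, apply the last coupling to columns $s+1,\dots,s+M$ and keep the others equal. This gives $W(\nu_s,\nu_{s+1})\le2bm^{-\tau/4}$. Trivially, $W(\nu_{m-M},\nu_m)\le bM$. Thus

$$
W(\nu_0,\nu_m)\le2bm^{1-\tau/4}+bM<bm^{1-\tau/5}.
$$

Take $c=\tau/5$. □

## 4. The Limit of the Sampled Problem

In this section $t$ and $\varepsilon$ are fixed. There are $d$ item types with fixed size distributions, and the vector of type proportions converges to $\alpha\in\mathbb R_+^d$.

### 4.1. An Information-Constrained Configuration Program

A *pattern* is a nonzero vector $a\in\mathbb Z_+^d$ of type counts. List its $b=\sum_\ell a_\ell$ items, and let $\Pi(a)$ be the set of couplings of their distributions. Define

$$
R_a(\varepsilon)=\min\Big\{\max_{|T|\ge2}\frac{D_T(\pi)}{|T|-1}:\ \pi\in\Pi(a),\ \operatorname{risk}(\pi)\le\varepsilon\Big\}.\tag{5}
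$$

The value is $0$ for a single item and $\infty$ if no coupling is feasible. The minimum is attained because $\Pi(a)$ is weakly compact, and the risk and each $D_T$ are lower semicontinuous.

Put $\mathcal A(R)=\{a:R_a(\varepsilon)\le R\}$ and

$$
z(R)=\min\Big\{\sum_{a\in\mathcal A(R)}x_a:\ \sum_{a\in\mathcal A(R)}x_a\,a=\alpha,\ x\ge0\Big\}.\tag{6}
$$

The set $\mathcal A(0)$ consists of the safe patterns, so $z(0)$ is the limiting true optimum per item. Each $\mathcal A(R)$ is closed under taking subpatterns.

Only finitely many patterns matter. Choose $s>0$ so that every type gives $[0,2s]$ probability at most $(1-\varepsilon)/4$. Suppose $\operatorname{risk}(\pi)\le\varepsilon$ and every marginal of $\pi$ gives $[0,s]$ probability at most $(1-\varepsilon)/2$. Integrating the load over the event of no overflow gives $t\ge bs(1-\varepsilon)/2$, that is,

$$
b\le b_{\max}:=\frac{2t}{s(1-\varepsilon)}.\tag{7}
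$$

Call $\varepsilon$ *regular* if every pattern with $R_a(\varepsilon)<\infty$ also has $R_a(\varepsilon')<\infty$ for some $\varepsilon'<\varepsilon$. Each pattern excludes at most one value, so all but countably many $\varepsilon$ are regular.

**THEOREM 2.** *Let $\varepsilon$ be regular. Let $(\ln n)/N\to R\in(0,\infty)$, where $R$ is none of the finitely many finite values $R_a(\varepsilon)$. Then $Z/n\to z(R)$ in probability. Moreover, uniformly over all feasible solutions of (SAA), the bins whose patterns lie outside $\mathcal A(R)$ contain $o_P(n)$ items.*

*Proof. Lower bound.* Call an item *typical* if the empirical law of its record is within Prokhorov distance $\zeta$ of its true law, where $\zeta>0$ is a small constant. Since $N\to\infty$, only $o_P(n)$ items are atypical. For small $\zeta$, (7) shows that a sample-feasible bin contains at most $b_{\max}$ typical items. So the bins that contain an atypical item hold $o_P(n)$ items in total.

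Fix $a\notin\mathcal A(R)$ with at most $b_{\max}$ items. Let $\mathcal K_\zeta$ be the compact set of laws with risk at most $\varepsilon$ and marginals within distance $\zeta$ of the true ones. Each $\pi\in\mathcal K_0$ has a set $T$ with $D_T(\pi)>(|T|-1)R$. By lower semicontinuity, there is a closed ball around $\pi_T$ on which the infimum of this relative entropy still exceeds $(|T|-1)R$.

The preimages of the interiors of finitely many such balls cover $\mathcal K_0$. They also cover $\mathcal K_\zeta$ for small $\zeta$, because these compact sets decrease to $\mathcal K_0$.

For each chosen ball, Sanov's bound shows that the expected number of $|T|$-tuples of items, of the corresponding types, whose joint empirical law lies in the ball is at most

$$
n^{|T|}\,n^{-(|T|-1)-\Omega(1)}=o(n).
$$

Every sample-feasible bin of typical items with pattern $a$ contains such a tuple, and disjoint bins contain different tuples. Summing over the finitely many $a$ proves the second assertion. Splitting the exceptional bins into single items then gives $Z\ge nz(R)-o_P(n)$.

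*Upper bound.* Let $x$ solve (6). Divide all but $o(n)$ items into arrays, one for each pattern with $x_a>0$. The array for $a$ has one row for each item of $a$, and $m_a=(x_a+o(1))n$ columns.

Consider such a pattern with at least two items. We have $R_a(\varepsilon)<R$. By regularity, we can mix an optimizer of (5) with a small amount of a finite-entropy coupling of smaller risk. Convexity and Lemma 2 then give a bounded-density coupling $\pi$ with $\operatorname{risk}(\pi)<\varepsilon$ and $D_T(\pi)<(|T|-1)R$ for all $|T|\ge2$.

Since $(\ln m_a)/N\to R$, Theorem 1 applies. After permuting within rows, all but $o_P(n)$ columns coincide with $\pi$-columns. By the law of large numbers, all but $o_P(n)$ of the $\pi$-columns are sample-feasible. Use the columns with both properties as bins, and pack all other items alone. This gives $Z\le nz(R)+o_P(n)$. □

### 4.2. Two Thresholds for Identical Items

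Suppose there is one type, with distribution $P$. Let $p_k=\operatorname{risk}(P^k)$ and

$$
I_k=\min\{D(\pi\|P^k):\ \pi\text{ has all marginals }P,\ \operatorname{risk}(\pi)\le\varepsilon\}.
$$

This is a convex entropic transport problem. Symmetrizing an optimizer and applying Lemma 1 shows that $R_k(\varepsilon)=I_k/(k-1)$ for $k\ge2$.

For the rest of Section 4, let $b\ge2$ be the least $k$ with $p_k>\varepsilon$. The true optimum is then $\lceil n/(b-1)\rceil$.

**COROLLARY 1.** *Under the assumptions of Theorem 2, let $k(R)=\max\{k:I_k\le(k-1)R\}$. Every optimal solution of (SAA) puts all but $o_P(n)$ items in bins with exactly $k(R)$ items. These bins are unsafe if*

$$
\lim\frac N{\ln n}<\frac{b-1}{I_b},\tag{8}
$$

*and safe if the reverse strict inequality holds.*

*Proof.* By Theorem 2, $Z=n/k(R)+o_P(n)$, and bins with more than $k(R)$ items hold $o_P(n)$ items. Counting shows that only $o_P(n)$ bins have fewer than $k(R)$ items. Finally, $k(R)\ge b$ exactly when $I_b\le(b-1)R$. □

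The first unsafe sample-feasible set appears at a different threshold. Let $\operatorname{kl}(\varepsilon,p)$ denote the relative entropy between Bernoulli laws. The next statement is essentially an instance of the multivariate covering lemma.

**PROPOSITION 1.** *Let $p_b<1$ and $N/\ln n\to\kappa\in(0,\infty)$. The probability that an unsafe sample-feasible set exists tends to $0$ if $\kappa>b/\operatorname{kl}(\varepsilon,p_b)$, and to $1$ if $\kappa<b/\operatorname{kl}(\varepsilon,p_b)$.*

*Proof.* It suffices to consider sets of size $b$. The first claim follows from the Chernoff and union bounds.

For the second, choose $\varepsilon'\in(0,\varepsilon)$ with $\kappa\operatorname{kl}(\varepsilon',p_b)<b$. Let $\pi$ have density $\varepsilon'/p_b$ on the overflow event and $(1-\varepsilon')/(1-p_b)$ off it. For a small $\zeta>0$, let $\mathcal G$ be the event that a $\pi$-column is sample-feasible and has $w_T\le n^{(1-\zeta)|T|}$ for all $T$. By Lemma 1 and the law of large numbers, $Q(\mathcal G)\to1$.

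Identity (3) does not require $\pi$ to be a coupling. With this $\mathcal G$ and $M=\lfloor n/b\rfloor$, it gives $\mathbb E\Lambda^2\to1$. Hence $\mathbb P(\Lambda>0)\ge1/\mathbb E\Lambda^2\to1$, and $\Lambda>0$ implies that a sample-feasible set of size $b$ exists. □

Data processing gives $I_b\ge\operatorname{kl}(\varepsilon,p_b)$, so the threshold in (8) is strictly the smaller one. Between the two thresholds, unsafe sample-feasible bins exist but can hold only a vanishing fraction of the items.

### 4.3. A Lower Bound for Every Method

The SAA is misled because it tries to exploit dependence. We now show that below the same threshold, no method can reliably exploit real dependence. In this subsection only, the true sizes may be dependent.

**THEOREM 3.** *Let $\varepsilon$ be regular, let $I_b<\infty$, and assume (8). For every randomized rule that maps $N$ scenarios to a packing, there are joint laws with all marginals $P$, one for each $n$, such that:*

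1. *a safe packing with $n/b+o(n)$ bins exists;*
2. *the rule puts only $o(n)$ items, in expectation, in safe bins with at least $b$ items.*

*Hence, if the rule puts all but $o_P(n)$ items in safe bins, it uses at least $n/(b-1)-o_P(n)$ bins.*

*Proof.* Let $m=\lfloor n/b\rfloor$. As in the proof of Theorem 2, choose a bounded-density coupling $\pi$ with risk below $\varepsilon$ that satisfies (1) for some $\eta>0$. Define $M$ and $Q'$ as in Section 3.

Arrange $bm$ items in $b$ rows. Choose uniformly $m-M+1$ disjoint groups, each with one item from every row. Give each group joint law $\pi$, and make the groups and the remaining items independent. Every such law satisfies the first claim.

A safe bin has at most $b_{\max}$ items. If it has at least $b$, it must contain two items of one group, since otherwise its items are independent. Fix a group and rows $j\ne j'$. Let $E$ be the event that the rule puts these two items in a common bin of size at most $b_{\max}$. By averaging over the choice of groups, it suffices to show that $\mathbb P(E)\to0$.

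Condition on the positions and records of the other groups, on the records of items outside the rows, and on the rule's randomness. What remains is one $\pi$-column hidden in a $b\times M$ array. Replacing its law by $Q'$ changes $\mathbb P(E)$ by at most $\gamma$.

If the array were null, $E$ would have probability at most $b_{\max}/M$. Given the hidden positions in rows $j$ and $j'$, the calculation in (3) and (4) bounds the second moment of the density by

$$
\sum_{T\supseteq\{j,j'\}}M^{2-|T|}\cdot2m^{(1-\eta/2)(|T|-1)}\le2^{b}Mm^{-\eta/4}.
$$

The Cauchy–Schwarz inequality gives $\mathbb P(E)\le\gamma+(2^bb_{\max}m^{-\eta/4})^{1/2}\to0$. □

## 5. Exact Excess Risk with Many Scenarios

Let $n=bm$ items be independent with common distribution $P$, and let $m\to\infty$. The parameters $P,t,\varepsilon,N$ and the bin size $b\ge2$ may all depend on $m$.

Define

$$
F=\mathbf 1\{\xi_1+\dots+\xi_b>t\},\qquad p=\mathbb EF,\qquad g(x)=\mathbb E[F\mid\xi_1=x]-p,
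$$

$$
G=\sum_{j=1}^bg(\xi_j),\qquad H=F-p-G,\qquad v=\mathbb EH^2=p(1-p)-b\,\mathbb Eg^2 .
$$

Thus $v$ is the part of the variance of $F$ that is due to interactions between items. Note that $|g|\le1$ and $b\,\mathbb Eg^2\le1/4$.

If $0<p<1$, then $v>0$, since a sum of two or more independent nonconstant variables cannot take only two values.

**THEOREM 4.** *Assume that $v\ge v_0$ for a constant $v_0>0$, and that $N/(b\ln m)\to\infty$. Put*

$$
\Delta=\sqrt{\frac{2v(b-1)\ln m}{N}},
$$

*and let $K$ be the maximum number of disjoint sample-feasible sets of $b$ items. For every fixed $\eta\in(0,1)$:*

1. *if $p\le\varepsilon+(1-\eta)\Delta$, then $K/m\to1$ in probability;*
2. *if $p\ge\varepsilon+(1+\eta)\Delta$, then $K/m\to0$ in probability.*

Two lemmas make the proof uniform in $b$. The second is the noise stability argument of Peres (2004).

**LEMMA 5.** *For every $\zeta>0$ there is a symmetric function $\tilde H$ with $\mathbb E[\tilde H\mid\xi_j]=0$ for all $j$, $\|\tilde H-H\|_2\le\zeta$, and $|\tilde H|\le C_\zeta$. The constant $C_\zeta$ depends only on $\zeta$.*

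*Proof.* See Appendix A.2. □

**LEMMA 6.** *Let $F_J=\mathbb E[F\mid\xi_j,\ j\notin J]$. For nonempty $J\subseteq[b]$, we have $\|F-F_J\|_2^2\le\lfloor b/|J|\rfloor^{-1/2}$.*

*Proof.* See Appendix A.3. □

*Proof of Theorem 4. Part 1.* Fix $\zeta$ small in terms of $\eta$ and $v_0$. Let $\pi$ have density $1-\lambda\tilde H$, where $\lambda=(1-\eta/4)\Delta/v\to0$. For large $m$, this is an exchangeable coupling with density at most $2$. Since $\lambda\tilde H\to0$ uniformly,

$$
ND_{[b]}(\pi)=(1+o(1))\,N\lambda^2\|\tilde H\|_2^2/2\le(1-\eta/4)(b-1)\ln m.
$$

Let $c$ be the constant of Theorem 1 for slack $\eta/5$ and $L=2$. Set aside $b\lceil m^{1-c/2}\rceil$ *reserve* items. The rest form a null array with $m'=(1-o(1))m$ columns. By Lemma 1, Theorem 1 applies to this array, and we take its coupling independent of the reserve.

Let $J_r$ be the set of rows in which the rearranged column $r$ differs from the $\pi$-column $Y_r$. Call a set $J$ *short* if $|J|\le bm^{-c/2}$. By Markov's inequality, all but $o_P(m)$ of the sets $J_r$ are short.

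In each column with short $J_r$, replace the items in $J_r$ by unused reserve items, taken in a fixed order. The reserve is large enough for this. The records of the resulting bin are those of $Y_r$, with the entries in $J_r$ resampled independently.

Fix a short $J$. A $\pi$-column resampled on $J$ overflows independently in each scenario, with probability $p-\lambda\mathbb E[\tilde HF_J]$. We have $\mathbb E[\tilde HF]=\mathbb E[\tilde HH]\ge v-\zeta$. By Lemma 6, the overflow probability is therefore at most

$$
p-\lambda(v-\zeta-o(1))\le p-(1-\eta/2)\Delta\le\varepsilon-\eta\Delta/2 .
$$

Let $\phi_J(Y_r)$ be the conditional probability, given $Y_r$, that this resampled column is not sample-feasible. Hoeffding's inequality gives $\mathbb E\phi_J\le e^{-N\eta^2\Delta^2/2}=m^{-\eta^2v(b-1)}$. Although $J_r$ depends on $Y_r$, the probability that $J_r$ is short and the bin fails is at most

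$$
\mathbb E\max_{J\text{ short}}\phi_J(Y_r)\le2^b\,m^{-\eta^2v_0(b-1)}\to0 .
$$

Hence $K=m-o_P(m)$.

*Part 2.* Let bars denote averages over the scenarios. A sample-feasible set $B$ of size $b$ has $\bar G_B+\bar H_B\le-(1+\eta)\Delta$. So

$$
\bar G_B\le-\eta\Delta/2\qquad\text{or}\qquad\bar H_B\le-(1+\eta/2)\Delta .
$$

The number of disjoint sets of the first kind is at most $\frac2{\eta\Delta}\sum_{i=1}^n|\bar g_i|$. Its expectation is at most

$$
\frac{2bm}{\eta\Delta\sqrt{4bN}}\le\frac m{\eta\sqrt{v\ln m}}=o(m).
$$

For the second kind, the bounds on $g$ give $\mathbb Ee^{\pm2G}\le\exp((e^2-3)/4)$. So $\mathbb Ee^{2|H|}$ is bounded by an absolute constant, and $\ln\mathbb Ee^{-uH}\le u^2v/2+O(u^3)$ for $u\in[0,1]$.

Apply the Chernoff bound with $u=(1+\eta/2)\Delta/v\to0$. For large $m$, a given set is of the second kind with probability at most $m^{-(1+\eta)(b-1)}$. There are at most $(em)^b$ sets, so the expected number of the second kind is at most $em\,(em^{-\eta})^{b-1}=o(m)$. □

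Theorem 4 also describes optimal solutions when $b$ is bounded and the overflow probability of $b+1$ items exceeds $\varepsilon$ by a constant. With probability tending to one, the union bound then excludes all larger bins. Every optimal solution consequently puts all but $o_P(n)$ items in bins of size $b$ in case 1, and only $o_P(n)$ items in case 2.

## 6. Implications for Operating Room Planning

**Choosing the sample size.** In the setting of Theorem 4, suppose a room with $b$ surgeries exceeds the risk target by a small $\delta$. The sampled model stops accepting such rooms on a large scale at

$$
N\sim\frac{2v(b-1)\ln m}{\delta^2}.
$$

The order $b\ln m/\delta^2$ given by the union bound is therefore necessary even for independent, identically distributed durations. The sharp constant involves $v$ rather than $p(1-p)$. The reason is that every surgery must be scheduled, so the optimizer gains little by selecting surgeries with lucky records. Its gain comes from combining them.

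**Using known independence.** Suppose durations are known to be independent. Each room can then be evaluated under the product of the empirical marginals instead of the joint scenarios. Replacing one marginal at a time shows that the error in a room's risk is at most the sum of its items' Kolmogorov errors.

Each of these errors has mean at most $\sqrt{\pi/(2N)}<1.3/\sqrt N$ (Massart 1990). So the expected number of accepted rooms with true risk above $\varepsilon+\delta$ is at most $1.3\,n/(\delta\sqrt N)$. For fixed $\delta$, this is $o(n)$ however slowly $N$ grows. Theorem 3 shows that no comparable guarantee of safety together with optimality is possible when the dependence is unknown.

## 7. Concluding Remarks

Under the stated assumptions, sampled bin packing with independent items behaves as if the planner could choose the dependence within each bin, subject to an explicit information budget. This determines the limiting number of bins and the sample size at which optimal solutions become safe for almost all items. It also gives the exact excess risk for large samples.

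The proofs require the number of bins to grow. They give no numerical guarantee for the five- and six-room instances of Wang et al. (2021). Finding the sharp constant for a fixed number of bins with many items each remains open.

## Appendix A: Proofs

### A.1. Proof of Lemma 2

Let $\rho$ be the density of $\pi$, and put $\gamma=\mathbb E(\rho-L)_+$, which tends to zero as $L\to\infty$. We may assume $0<\gamma\le1/2$. Write $\pi=(1-\gamma)\pi'+\gamma\pi''$, where $\pi'$ has density $\min(\rho,L)/(1-\gamma)$.

Replace $\pi''$ by the product of its marginals, each of which has density at most $1/\gamma$. The result is a coupling with density at most $L+\gamma^{1-b}$. It is exchangeable if $\pi$ is, and its risk differs from that of $\pi$ by at most $\gamma$.

By convexity, its value of $D_T$ is at most $(1-\gamma)D_T(\pi')+b\gamma\ln(1/\gamma)$. The density of $\pi'_T$ converges to $\rho_T$ and is at most $2\rho_T$. Dominated convergence gives $D_T(\pi')\to D_T(\pi)$. Take $L$ large. □

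### A.2. Proof of Lemma 5

We use iterated truncation, a device familiar from proofs of the dual Khintchine inequality. Let $\mathcal P$ be the orthogonal projection onto additive functions. For symmetric $U$,

$$
\mathcal PU=\mathbb EU+\sum_j\big(\mathbb E[U\mid\xi_j]-\mathbb EU\big).
$$

For $A=a_0+\sum_ju(\xi_j)$ with $\mathbb Eu=0$, define $\|A\|_*=\max(\|A\|_2,\|u\|_\infty)$.

Suppose $\|A\|_*\le s$. Then $\mathbb E(\sum_ju(\xi_j))^4\le4s^4$, so $\|A\|_4\le3s$. Also $\mathbb E[A^2\mid\xi_1]\le4s^2$.

Fix $q\ge18$, and let $A'$ be $A$ clipped to $[-qs,qs]$. Since $|A-A'|\le A^2/(qs)$,

$$
\|A-A'\|_2\le9s/q,\qquad|\mathbb E[A-A'\mid\xi_1]|\le4s/q .
$$

Hence $A-\mathcal PA'=\mathcal P(A-A')$ has $\|\cdot\|_*$-norm at most $9s/q$.

Start with $A_0=G$, and put $A_{r+1}=A_r-\mathcal PA_r'$, using $s=(9/q)^r$ at step $r$. The symmetric function $\tilde G=\sum_{r\ge0}A_r'$ satisfies $|\tilde G|\le2q$ and $\mathcal P\tilde G=G$. Moreover,

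$$
\|\tilde G-G\|_2\le\|A_0'-A_0\|_2+\sum_{r\ge1}\|A_r\|_2\le27/q .
$$

Since $\mathcal P(F-p)=G$, the function $\tilde H=F-p-\tilde G$ has $\mathcal P\tilde H=0$. Take $q=\max(18,27/\zeta)$ and $C_\zeta=1+2q$. □

### A.3. Proof of Lemma 6

Let $q$ be the probability that $F$ changes when the coordinates in $J$ are resampled. Then $\|F-F_J\|_2^2=q/2$.

Take $r=\lfloor b/|J|\rfloor$ disjoint blocks of $|J|$ coordinates. Draw two independent copies of each block and one copy of the other coordinates. Let $r$ independent uniform signs select which copy of each block is used.

Given the drawn values, $2F-1$ is a $\pm1$-valued function that is monotone, in one direction or the other, in each sign. The probability that flipping a sign changes it is therefore the absolute value of its correlation with that sign. By the Bessel and Cauchy–Schwarz inequalities, these $r$ probabilities sum to at most $\sqrt r$. By symmetry, each has expectation $q$. Hence $q\le r^{-1/2}$. □
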